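# Fair Regression under Targeted Poisoning: Minimax Rates and the Need for $p+1$ Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with a penalty on the gap between the mean-squared errors of two groups. The attacker poisons the data before training and may tailor the attack to the individual being served. The data have $n$ samples, $p$ features, normalized labels and well-conditioned group covariances. The attack has Frobenius norm at most $\varepsilon\sqrt n$, and the defender outputs a distribution over linear models. For $n\ge Cp$ we determine the minimax excess loss up to constant factors. Until it reaches a constant, it is $\varepsilon\sqrt p$ without the penalty, $\varepsilon\sqrt p+\varepsilon^{2/3}$ for a positive penalty weight below an explicit threshold, and $(\varepsilon\sqrt p)^{1/2}$ from the threshold on. Strictly above the threshold, randomization is indispensable. For $n\ge Cp^2$, the excess loss can vanish with the attack if and only if the defender may mix at least $p+1$ models. For $p\ge2$ and $n\ge Cp^5$, every deterministic learner that is nearly optimal on clean data suffers excess loss $\Omega(p)$ already at $\varepsilon=O((p^3/n)^{1/4})$. These two results use attacks of unrestricted rank. They follow from a fixed-point argument that assembles the dataset from the learner's own outputs.

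## I. Introduction

A regression model that is accurate on average may serve one group much worse than another. A common remedy is accuracy parity, which asks the groups to have equal mean-squared error (MSE) [2]. It is usually imposed by adding $\lambda$ times the gap between the group errors to the training loss.

Fair learners can be manipulated through their training data [4], [5]. Jin and Lai [1] therefore asked how to design fair regression models that withstand attacks of bounded energy. They formulated a minimax problem in which the defender fixes a model and the attacker then inserts a point or adds a rank-one matrix to the features.

In a poisoning attack the moves come in the opposite order. The defender commits to a learning rule, the attacker alters the data, and the rule is run on the altered data. We study this game with the objective of [1] and the same kind of energy constraint. As is usual for certified defenses, each individual is evaluated under an attack chosen for that individual [9], [10]. We ask what the best possible defense achieves and what form it must take.

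The difficulty is that the objective becomes nonconvex once $\lambda$ passes a threshold $\lambda_c$. The optimal model may then raise the error of the better-off group on purpose, and it may have a whole sphere of equally good ways to do so. A learner must choose among them, and the attacker can exploit the choice.

Our first result gives the value of the game up to constants, for well-conditioned data with $n\ge Cp$. Write $\varepsilon$ for the attack energy divided by $\sqrt n$. The value scales as $\varepsilon\sqrt p$ at $\lambda=0$, as $\varepsilon\sqrt p+\varepsilon^{2/3}$ for $0<\lambda<\lambda_c$, and as $(\varepsilon\sqrt p)^{1/2}$ for $\lambda\ge\lambda_c$. Thus fairness makes regression more vulnerable, whatever defense is used. The optimal defenses are explicit. Below the threshold a single model suffices, and from the threshold on we use $p+1$ models.

Our second result shows that for $\lambda>\lambda_c$ and $n\ge Cp^2$, no defense with $p$ models has excess loss that vanishes with the attack. Small ensembles fail badly. If $n\ge Cp^5$, any nearly optimal learner with $k\le p/2$ models has excess loss $\Omega(p/k)$ at $\varepsilon=O((p^3/n)^{1/4})$. For fixed $p$ and large $n$, the loss of our defense at this energy tends to zero. The lower bound applies in particular to the robust model of [1] when that model is retrained on poisoned data.

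Section II reviews earlier work. Section III defines the game and determines its value. Section IV treats ensembles of limited size, and Section V extends the defense to many groups. Section VI concludes, and the appendices contain the proofs.

## II. Related work

**Poisoning of fair learners.** Attacks on fair classifiers are developed in [4], [5]. Konstantinov and Lampert [6] prove limits on fair classification from corrupted data, and Blum et al. [7] show that randomized classifiers avoid some of them. Agarwal et al. [8] show that the optimal randomized fair classifier has stable accuracy and randomizes on at most one point. These works consider a single attack for the whole population. In our setting, robustness requires a number of models that grows with the dimension.

**Instance-targeted poisoning.** This model was formalized in [9]. For agnostic binary classification, Hanneke et al. [10] show that deterministic learners fail. Chornomaz et al. [11] obtain the optimal rate $\tilde\Theta(\sqrt{\mathrm{VC}\cdot\text{fraction corrupted}})$ with a randomized learner. These are the closest results to ours. Squared loss is strongly convex here, so the obstruction of [10] is absent until the fairness weight is large. We also determine how many models are needed. Appendix C adapts the averaging over a product prior used in [11], and Section V uses a matrix form of exponential weights. The use of concentration of measure to construct attacks is due to Mahloujifar et al. [12].

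**Stability and randomization.** Huang and Vishnoi [13] stabilize fair classifiers by regularization. Topological lower bounds on list sizes appear in the theory of replicability [14], [15]. Our fixed-point argument differs in that it makes the individuals in the dataset line up with the outputs reachable from that dataset. Epasto et al. [16] showed that a soft maximum can have a dimension-free Lipschitz constant, and we use a matrix construction with this property. Lemma 2 is in the spirit of the lower bound for linear dimension reduction in [17].

## III. Targeted attack with bounded energy

### A. Problem formulation

A dataset is a matrix $Z=[X,y]\in\mathbb R^{n\times(p+1)}$ with rows $z_i=(x_i,y_i)$. The rows are split into known groups $I_1,I_2$ of sizes $n_g=\pi_gn$, where $\pi_1\ge\pi_2>0$. Put
$$M_g=\frac1{n_g}\sum_{i\in I_g}z_iz_i^T,\qquad \Sigma_g=\frac1{n_g}\sum_{i\in I_g}x_ix_i^T .$$
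Fix $\kappa>1$. The class $\mathcal D$ of clean datasets is defined by $I\preceq\Sigma_g\preceq\kappa I$ and $\sum_{i\in I_g}y_i^2\le n_g$ for $g=1,2$.

A *$k$-ensemble* is a probability distribution on $\mathbb R^p$ with at most $k$ atoms. For $k=\infty$, any distribution with finite second moments is allowed. Each individual is served by a model $\beta$ drawn from the ensemble, as in [3]. Let $\mu$ and $S$ be the mean and covariance of $\beta$, and let $Q=\mathbb E\,bb^T$ with $b=(\beta,-1)$. Then $\operatorname{rank}Q\le k$, and individual $i$ has loss
$$\ell_i=z_i^TQz_i=(y_i-x_i^T\mu)^2+x_i^TSx_i .$$
Let $R_g$ be the average of $\ell_i$ over $I_g$. The objective of [1] is
$$L=\pi_1R_1+\pi_2R_2+\lambda|R_1-R_2|=\max_{|t|\le\lambda}L_t,\qquad L_t=(\pi_1+t)R_1+(\pi_2-t)R_2 .$$
We write $\mathrm{OPT}(Z)$ for its minimum over single models $\beta$.

A *$k$-learner* $\mathcal A$ is any map from datasets to $k$-ensembles. The case $k=1$ is a deterministic learner, and a learner that uses $\log_2k$ random bits is a $k$-learner.

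The attacker knows $\mathcal A$ and $Z$, but not the model that will be drawn. For each individual $i$ it chooses a dataset $Z^{(i)}$ with $\|Z^{(i)}-Z\|_F\le\eta$. The loss $\ell_i$ is then evaluated on the clean row $z_i$ with the ensemble $\mathcal A(Z^{(i)})$, and $L$ is formed from these losses. Define
$$\mathcal E(\mathcal A,\eta)=\sup_{Z\in\mathcal D}\ \sup_{Z^{(1)},\dots,Z^{(n)}}\big(L-\mathrm{OPT}(Z)\big),\qquad V_k(\eta)=\inf_{k\text{-learners }\mathcal A}\mathcal E(\mathcal A,\eta).$$
We call $\mathcal E(\mathcal A,0)$ the *clean excess*. It is nonnegative, as datasets with $y=0$ show. The constant output $\beta=0$ gives $V_1\le1+\lambda$.

Throughout,
$$\varepsilon=\eta/\sqrt n,\qquad \lambda_c=\pi_2+\frac1{\kappa-1}.$$
The positive constants $c,C$, and those implied by $\asymp$, depend only on $\pi_2,\lambda,\kappa$ and may change from line to line.

*Remark 1.* If all the $Z^{(i)}$ must coincide, minimizing $L$ on the received data already has excess $O(\varepsilon)$ for small $\varepsilon$, by (3) below. That guarantee allows an attacker to move the predictions for a chosen individual by a large amount. The quantity $\mathcal E$ accounts for this.

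### B. Proposed method

**Theorem 1.** *Let $n\ge Cp$ and $\eta>0$. Then*
$$V_k(\eta)\asymp\begin{cases}\min\{1,\ \varepsilon\sqrt p\},&\lambda=0,\ \ k\ge1,\\[2pt] \min\{1,\ \varepsilon\sqrt p+\varepsilon^{2/3}\},&0<\lambda<\lambda_c,\ \ k\ge1,\\[2pt] \min\{1,\ (\varepsilon\sqrt p)^{1/2}\},&\lambda\ge\lambda_c,\ \ k\ge p+1 .\end{cases}$$
*The lower bounds hold even for $k=\infty$ and for attacks that change only the labels, which have rank one.*

The theorem follows from Propositions 1–3. When $\varepsilon\sqrt p$ exceeds a small constant, the defender outputs $\beta=0$. Otherwise it runs one of the two methods below on the data it receives. Both need only matrix decompositions and a scalar concave maximization.

**Weights below the threshold.** For $\lambda<\lambda_c$, each $L_t$ with $|t|\le\lambda$ is strongly convex in $\beta$. Let $\beta(t)$ be its minimizer and $\varphi(t)$ its minimum value. Output $\beta(t^*)$, where $t^*$ maximizes $\varphi(t)-\varepsilon^{2/3}t^2$ on $[-\lambda,\lambda]$.

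**Proposition 1.** *For $\lambda<\lambda_c$ and $\varepsilon\sqrt p\le c$, this learner has $\mathcal E\le C(\varepsilon\sqrt p+\varepsilon^{2/3})$. For $\lambda=0$ it has $\mathcal E\le C\varepsilon\sqrt p$.*

*Proof:* See Appendix A.

**Arbitrary weights.** Let $\alpha=(\varepsilon\sqrt p)^{1/2}$. For $g\in\{1,2\}$, let $g'$ be the other group and define
$$A_g=\Sigma_{g'}^{-1/2}\Sigma_g\Sigma_{g'}^{-1/2},\qquad \rho_g=\lambda_{\max}(A_g),\qquad t_g=\min\Big\{\lambda,\ \pi_g+\frac1{(\rho_g-1)_+}\Big\},$$
with $1/0=\infty$. Put $f_g=(\pi_{g'}+t_g)R_{g'}+(\pi_g-t_g)R_g$. The number $t_g$ is the largest weight up to $\lambda$ for which this function is convex in $\beta$.

*Step 1: the mean.* Let $(\mu,s)$ be the saddle point, over $\beta\in\mathbb R^p$ and $s\in[0,1]$, of
$$\Phi(\beta,s)=sf_1(\beta)+(1-s)f_2(\beta)+\alpha\|\beta\|^2-\alpha s^2 .$$

*Step 2: the directions of randomization.* For $\tau\in\alpha\mathbb Z$, set $\omega_\tau=(1-|\tau-\rho_g+2\alpha|/\alpha)_+$. These weights sum to one and vanish outside $(\rho_g-3\alpha,\rho_g-\alpha)$. With $(\cdot)_+$ denoting the positive part of a symmetric matrix, define
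$$Y_\tau=\frac{(A_g-\tau I)_+}{\|(A_g-\tau I)_+\|_F}\,\Sigma_{g'}^{-1/2},\qquad P_g=\sum_\tau\omega_\tau Y_\tau^TY_\tau .$$

*Step 3: the ensemble.* Let
$$q_g=\big(R_{g'}(\mu)-R_g(\mu)\big)_+\,(t_g-\pi_g)\,\min\{1,(\lambda-t_g)/\alpha\},\qquad S=q_1P_1+q_2P_2 .$$
Here $q_g\ge0$, because either $t_g=\lambda$ or $t_g>\pi_g$. Let $v_0,\dots,v_p$ be the vertices of a regular simplex with mean zero and covariance $I$. Output the uniform distribution on the points $\mu+S^{1/2}v_l$.

**Proposition 2.** *For every $\lambda$ and $\varepsilon\sqrt p\le c$, this $(p+1)$-learner has $\mathcal E\le C(\varepsilon\sqrt p)^{1/2}$.*

*Proof:* See Appendix B.

**Lower bounds.** We describe hard datasets by *normalized rows*. A normalized row $z$ in group $g$ stands for the sample $\sqrt{n_g}\,z$, and unused samples are zero. Then $R_g$ is the sum of the losses of the normalized rows.

**Proposition 3.** *For $n\ge Cp$, every learner suffers excess at least $c\min\{1,\varepsilon\sqrt p\}$ under attacks on the labels alone. It also suffers at least $c\min\{1,\varepsilon^{2/3}\}$ if $\lambda>0$, and at least $c\min\{1,(\varepsilon\sqrt p)^{1/2}\}$ if $\lambda\ge\lambda_c$.*

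*Proof:* See Appendix C.

## IV. Ensembles of limited size

Without an attacker, one model attains $\mathrm{OPT}$. The next theorem shows that against an arbitrarily weak attacker, $p+1$ models are needed.

**Theorem 2.** *Let $\lambda>\lambda_c$.*

1. *If $n\ge Cp^2$, then $\lim_{\eta\downarrow0}V_k(\eta)=0$ if and only if $k\ge p+1$.*
2. *If $k\le p/2$, $n\ge C\max\{p,k^3\}$ and $0<\eta\le1/k$, then*
$$V_k(\eta)\asymp\min\Big\{1,\sqrt{\frac{\log n}{k}}\Big\}.$$
3. *Let $k\le p/2$, and let $\mathcal A$ be a $k$-learner with clean excess at most $c$. If $n\ge C\max\{p,k^3\}$, then $\mathcal E(\mathcal A,\eta)\ge c\min\{p,\log n\}/k$ for every $\eta>0$. If $n\ge Cp^5$ and $\varepsilon\ge C(p^3/n)^{1/4}$, then*
$$\mathcal E(\mathcal A,\eta)\ge c\,p/k .$$

*Proof:* See Appendix F, which uses Lemmas 1 and 2 below.

*Remark 2.* The rank-one robust model of [1] with design energy $\eta_0\le c\sqrt n$ is a deterministic learner. By (3), its objective differs from $L$ by $O(\eta_0/\sqrt n)$ on bounded sets, so its clean excess is $O(\eta_0/\sqrt n)$. Part 3 therefore applies to it, and equally to the plain minimizer of $L$. The attacks in Theorem 2 can have rank up to $p+1$, and we do not claim the theorem for rank-one attacks.

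**The hard datasets.** We take a problem whose optimal models form a sphere and add a pool of individuals whose directions we are free to choose.

Fix $2\le r\le p+1$, let $q=r-1$, and call the first $q$ features *active*. Since $\lambda>\lambda_c$, we can choose $a\in(1,\kappa)$ such that $\nu=1/(a-1)$ satisfies $\nu<\lambda-\pi_2$. Let
$$D=\operatorname{diag}\Big(\sqrt{2q/(\nu r)}\;I_q,\ 1/\sqrt r\Big).$$
As $\|D\|^2\le\max\{2/\nu,1\}$, there is a constant $\gamma>0$ with
$$\gamma\|D\|^2\le\min\{\kappa-a,\tfrac12\},\qquad \gamma\le\tfrac12(\lambda-\pi_2-\nu).$$

Let $N=n_2-p-1$. For $U\in\mathbb R^{N\times r}$ with rows $U_j$ and $\|U\|_F^2=r$, put $F=(I+U^TU)^{-1/2}$. The dataset $Z(U)$ has the following normalized rows.

- Group 1 contains $(e_j,0)$ for $j\le p$, and $(0,1/\sqrt2)$.
- Group 2 contains $(\sqrt a\,e_j,0)$ for active $j$, and $(e_j,0)$ for the other $j$.
- Both groups contain $N$ *pool rows*. The active features and the label of the $j$-th pool row form the vector $\sqrt\gamma\,DFU_j$. Its other features are zero.

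For an ensemble, let $Q'$ be the submatrix of $Q$ on the active features and the label, and let $W=DQ'D$. Then $\operatorname{rank}W\le k$, and the $j$-th pool row has loss $\gamma\,U_j^TFWFU_j$.

**Lemma 1.** *Let $\delta=\mathcal E(\mathcal A,0)/\gamma$. Every $Z(U)$ lies in $\mathcal D$, and the matrix $W$ of $\mathcal A(Z(U))$ satisfies*
$$\operatorname{tr}(FWF)\ge\tfrac12-\delta,\qquad \operatorname{tr}W\le\tfrac32+\delta. \tag{1}$$
*If attacks of energy $\eta$ on $Z(U)$ give the pool rows of group 1 total loss $\gamma P$, then*
$$\mathcal E(\mathcal A,\eta)\ge\gamma\big[(1+\nu)(P-\tfrac12)-\nu\delta\big]. \tag{2}$$

*Proof:* See Appendix D.

An ensemble of few models must put an unusually large loss on some direction. The next lemma bounds the number of directions needed to find one.

**Lemma 2.** *Let $1\le k<r$ and $0<\tau\le r/k$, and put $\Lambda=1+\frac\tau2(1-k/r)$. There is a set $\mathcal U$ of at most $Cr^2\exp(31k\min\{\tau,\tau^2\})$ unit vectors in $\mathbb R^r$ such that every $B\succeq0$ of rank at most $k$ satisfies*
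$$\max_{u\in\mathcal U}\ r\,u^TBu\ge\Lambda\operatorname{tr}B .$$

*Proof:* See Appendix E.

Each pool thus determines a direction in $\mathcal U$ on which the learner's output does badly. At a fixed point of this correspondence, the individuals in the pool lie in such directions for outputs that the attacker can reach. The pool loss $P$ is then about $\Lambda/2$, while its clean value is at most about $1/2$.

## V. Many groups

The size $p+1$ remains sufficient for any number of groups, even against a stronger attacker. For $K$ groups with arbitrary shares $\pi_g$, let
$$L=\sum_g\pi_gR_g+\lambda\big(\max_gR_g-\min_gR_g\big).$$

**Theorem 3.** *Suppose that $\sum_g\pi_g\Sigma_g\succeq I$, and that $\Sigma_g\preceq\kappa I$ and $\sum_{i\in I_g}y_i^2\le n_g$ for every $g$. Let the attacker change the rows of each group $g$ by a matrix of spectral norm at most $\varepsilon\sqrt{n_g}$. Then some $(p+1)$-learner has excess at most*
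$$C\big(\varepsilon\sqrt p\,\log(2pK)\big)^{1/2},$$
*where $C$ depends only on $\lambda$ and $\kappa$.*

*Proof:* See Appendix G.

## VI. Conclusion

We have determined the minimax cost of targeted poisoning in two-group fair regression on well-conditioned data. The cost changes form at the weight where the objective loses convexity. Beyond that weight, and with $n\ge Cp^2$, a defense whose excess vanishes with the attack needs exactly $p+1$ models. The randomization serves to raise the error of the better-off group in a way that the attacker cannot steer. A designer who finds this unacceptable can keep $\lambda<\lambda_c$, where one model is optimal up to constants. The number of models needed against rank-one attacks alone remains open.

## Appendix A: Proof of Proposition 1

We begin with facts that are also used later. Hats denote quantities computed from a poisoned dataset. Since $\|M_g\|\le\kappa+1$, expanding $\hat M_g$ gives, for $\varepsilon\le1$,
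$$\|\hat M_g-M_g\|_F\le C\varepsilon. \tag{3}$$
Write $\operatorname{avg}$ for the average over either group. Then $\operatorname{avg}\|Yx_i\|^2\le\kappa\|Y\|_F^2$ for every matrix $Y$. Since $L$ is Lipschitz in $(R_1,R_2)$, the excess under attack is at most the clean excess plus
$$C\max_g\ \operatorname{avg}\ \sup_{\hat Z}|\hat\ell_i-\ell_i|. \tag{4}$$
Suppose that $\|\mu\|\le C$ and that $\sup_{\hat Z}|x_i^T(\hat\mu-\mu)|$ has root mean square $\zeta\le C$ in each group. By Cauchy–Schwarz, the term $(y_i-x_i^T\mu)^2$ then contributes at most $C\zeta$ to (4).

Finally, let $A,B$ be symmetric with eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. For scalar functions $\phi,\psi$,
$$\langle\phi(A)-\phi(B),\psi(A)-\psi(B)\rangle=\sum_{i,j}\big(\phi(a_i)-\phi(b_j)\big)\big(\psi(a_i)-\psi(b_j)\big)(u_i^Tv_j)^2. \tag{5}$$
In particular, a Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm, with the same constant.

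Now let $\lambda<\lambda_c$, $\alpha=\varepsilon^{2/3}$ and $H_t=(\pi_1+t)\Sigma_1+(\pi_2-t)\Sigma_2$. If both coefficients are nonnegative, then $H_t\succeq I$. If one equals $-\nu<0$, then $\nu\le\lambda-\pi_2$ and $H_t\succeq(1-\nu(\kappa-1))I$. Hence $H_t\succeq cI$ for $|t|\le\lambda$, and by (3) the same holds for $\hat H_t$. In particular, $\|\beta(t)\|\le C$.

Differentiating the stationarity condition for $\beta(t)$ gives
$$\varphi'(t)=(R_1-R_2)(\beta(t)),\qquad \varphi''(t)=-2\beta'(t)^TH_t\beta'(t).$$
By (3), $\|\hat\beta(t)-\beta(t)\|+|\hat\varphi'(t)-\varphi'(t)|\le C\varepsilon$ for all $|t|\le\lambda$.

**Clean excess.** The concave functions $\varphi(t)-\alpha t^2$ and $L_t(\beta(t^*))-\alpha t^2$ have the same derivative at $t^*$, so $t^*$ maximizes both. Therefore
$$L(\beta(t^*))\le\varphi(t^*)+\alpha\lambda^2\le\mathrm{OPT}+\alpha\lambda^2 .$$

**Effect of the attack.** Let $\hat t$ be the maximizer on poisoned data. Adding the first-order conditions for $t^*$ and $\hat t$ gives
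$$\Big|\int_{t^*}^{\hat t}(2\alpha-\varphi'')\,dt\Big|\le C\varepsilon .$$
Let $J$ be the smallest interval that contains $t^*$ and every attainable $\hat t$. Then $\int_J(\alpha+\|\beta'\|^2)\le C\varepsilon$, so $\int_J\|\beta'\|\le C\varepsilon/\sqrt\alpha$. For every attack,
$$|x_i^T(\hat\beta(\hat t)-\beta(t^*))|\le C\varepsilon\|x_i\|+\int_J|x_i^T\beta'(t)|\,dt .$$
By Minkowski's inequality, the right side has root mean square at most $C(\varepsilon\sqrt p+\varepsilon/\sqrt\alpha)$. Now (4) gives the claim. For $\lambda=0$, the interval $J$ is a point and the clean excess is zero. ∎

## Appendix B: Proof of Proposition 2

Since $\varepsilon\le\alpha^2$ and $\alpha$ is small, (3) and (5) give
$$|\hat\rho_g-\rho_g|\le\|\hat A_g-A_g\|_F\le C\varepsilon\le\alpha/2 .$$
The number $t_g$ is a $\lambda^2$-Lipschitz function of $\rho_g$, so $|\hat t_g-t_g|\le C\varepsilon$.

The function $f_g$ is convex. This is clear if $t_g\le\pi_g$. If $\nu=t_g-\pi_g>0$, its Hessian is congruent to $(1+\nu)I-\nu A_g$, which is positive semidefinite because $\nu(\rho_g-1)\le1$. The same holds for $\hat f_g$.

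**The mean.** For single models we have
$$\pi_1R_1+\pi_2R_2\le\max\{f_1,f_2\}\le L .$$
A minimizer of $L$ has $L\le1+\lambda$, and hence norm at most $C$. Comparing $\mu$ with this minimizer in $\max_s\Phi$ gives
$$\max\{f_1(\mu),f_2(\mu)\}\le\mathrm{OPT}+C\alpha,\qquad \|\mu\|\le C. \tag{6}$$
The operator $(\nabla_\beta\Phi,-\partial_s\Phi)$ is $2\alpha$-strongly monotone, on both clean and poisoned data. The two operators differ by at most $C\varepsilon$ at $(\mu,s)$. Adding the variational inequalities for the two saddle points gives $\|\hat\mu-\mu\|\le C\varepsilon/\alpha$. It follows that $q_g,\hat q_g\le C$ and $|\hat q_g-q_g|\le C\varepsilon/\alpha$.

**Clean excess.** By construction,
$$\langle\Sigma_{g'},P_g\rangle=1,\qquad \rho_g-3\alpha\le\langle\Sigma_g,P_g\rangle\le\rho_g .$$
Choose $g$ so that $G=R_{g'}(\mu)-R_g(\mu)\ge0$. Then $q_{g'}=0$. If $t_g=\lambda$, then $S=0$ and $L=f_g(\mu)$.

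Otherwise $t_g-\pi_g=1/(\rho_g-1)$, and $q_g=\xi G/(\rho_g-1)$ with $\xi=\min\{1,(\lambda-t_g)/\alpha\}$. Up to an error $O(\alpha)$, the covariance $S$ adds $q_g$ to $R_{g'}$ and $\rho_gq_g$ to $R_g$. These increments leave $f_g$ unchanged and reduce the gap to $(1-\xi)G$. Hence
$$L\le f_g(\mu)+(\lambda-t_g)(1-\xi)G+C\alpha\le f_g(\mu)+C\alpha .$$
In both cases (6) bounds the clean excess by $C\alpha$.

**Effect of the attack.** Every threshold $\tau$ with $\omega_\tau>0$ or $\hat\omega_\tau>0$ lies in $(\rho_g-\frac72\alpha,\rho_g-\frac12\alpha)$. This interval does not depend on the attack and contains at most three grid points. At each of them, $\|(A_g-\tau I)_+\|_F\ge\alpha/2$. We have $|\hat\omega_\tau-\omega_\tau|\le C\varepsilon/\alpha$. By (5), $\|\hat Y_\tau-Y_\tau\|_F\le C\varepsilon/\alpha$ whenever $\hat\omega_\tau>0$. Therefore
$$|x^T(\hat P_g-P_g)x|\le C\sum_\tau\Big(\frac\varepsilon\alpha\|Y_\tau x\|^2+\frac\varepsilon\alpha\|x\|\,\|Y_\tau x\|+\frac{\varepsilon^2}{\alpha^2}\|x\|^2\Big).$$
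The right side is the same for all attacks. Since $\|Y_\tau\|_F\le1$, its group average is at most $C\varepsilon\sqrt p/\alpha=C\alpha$. Together with the bounds on $\hat q_g-q_g$ and $\hat\mu-\mu$, this bounds (4) by $C\alpha$. ∎

## Appendix C: Proof of Proposition 3

Write $\mathcal E$ for the learner's excess under label attacks. We may assume that $\mathcal E$ is below a small constant.

Take $a,a'\in[1,\kappa]$, $\|\theta\|\le1/2$ and $\sigma\in[0,1]$. For each $j\le p$, group 1 contains two *probes* $(\frac{\sqrt a}2e_j,\pm\frac1{2\sqrt p})$ and the row $(\sqrt{a/2}\,e_j,\theta_j)$. Group 2 contains the rows $(\sqrt{a'}e_j,0)$ and $(0,\sigma)$. These normalized rows give a dataset in $\mathcal D$ with
$$R_1(\beta)=a\|\beta\|^2-\sqrt{2a}\,\theta^T\beta+\|\theta\|^2+\tfrac12,\qquad R_2(\beta)=a'\|\beta\|^2+\sigma^2 .$$
Changing one $\theta_j$, or $\sigma$, by at most $\varepsilon$ is a permitted label attack and leaves the probes unchanged.

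Consider a path of $m$ such datasets in which neighbors differ by one such change. Let $T_j$ be the total variation of the learner's $\mu_j$ along the path. At each dataset, let $h_j\ge0$ be the largest total increase in loss that the attacker can cause to the two probes of index $j$ by moving to neighbors.

The losses of these two probes differ by $\sqrt{a/p}\,\mu_j$. The change in a probe's loss across an edge is a gain available at one of its endpoints, and each dataset meets at most two edges. Hence
$$\text{the average of }h_j\text{ along the path is at least }\frac{T_j}{2m\sqrt p}. \tag{7}$$
Suppose also that, for some $t\in[0,\lambda]$, the unattacked ensemble has $L_t\ge\mathrm{OPT}-\xi$. Attacking only the probes and using $L\ge L_t$ gives
$$\pi_1\sum_jh_j\le\mathcal E+\xi. \tag{8}$$

In Cases 1 and 3, we draw $\theta$ uniformly from a grid, for a radius $r\le1/2$ chosen below. Each coordinate takes $m=1+\lceil2r/(\varepsilon\sqrt p)\rceil$ equally spaced values from $-r/\sqrt p$ to $r/\sqrt p$. Then $\|\theta\|\le r$, $\mathbb E\|\theta\|^2\ge r^2/3$ and $\mathbb E\|\theta\|\ge r/3$. On a grid line in direction $j$, the coordinate $\theta_j$ has mean zero, so $\theta_j\mu_j$ has mean at most $rT_j/\sqrt p$. By (7),
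$$\mathbb E\sum_jh_j\ge\frac{\mathbb E\,\theta^T\mu}{2mr},\qquad \frac1m\ge\frac14\min\Big\{1,\frac{\varepsilon\sqrt p}r\Big\}. \tag{9}$$

**Case 1: any $\lambda$.** Take $a=a'=1$, $\sigma=0$, and $r$ a small constant. Put $\beta_t=(\pi_1+t)\theta/\sqrt2$. Then $L_t(\beta)$ equals $\|\beta-\beta_t\|^2$ plus a constant. Since $R_1\ge R_2$ at $\beta_\lambda$, the minimum of $L_\lambda$ equals $\mathrm{OPT}$. Thus (8) holds with $\xi=0$, and $\|\mu-\beta_\lambda\|^2\le\mathcal E$. As $\mathcal E$ is small, $\mathbb E\,\theta^T\mu\ge c$. Now (8) and (9) give $\mathcal E\ge c\min\{1,\varepsilon\sqrt p\}$. In particular, $\mathcal E>0$.

**Case 2: $\lambda>0$.** Take $a=a'=1$ and $r=5\sqrt{\mathcal E}/\lambda$. Fix $\theta=rv$, where $v=(1,\dots,1)/\sqrt p$. For $t\in[0,\lambda]$, let
$$\sigma(t)^2=\tfrac12+(\pi_2-t)r^2 .$$
Then $\sigma(t)\in[\frac12,1]$ and $|\sigma'(t)|\le r^2$. On the dataset with $\sigma=\sigma(t)$, we have $R_1=R_2$ at $\beta_t$. So the minimum of $L_t$ is $\mathrm{OPT}$, (8) holds with $\xi=0$, and $\|\mu-\beta_t\|^2\le\mathcal E$.

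Let $t$ run through $m=1+\lceil\lambda r^2/\varepsilon\rceil$ equally spaced values from $0$ to $\lambda$. Between the two ends of this path, $v^T\mu$ changes by at least $\lambda r/\sqrt2-2\sqrt{\mathcal E}\ge\sqrt{\mathcal E}$. Hence $\sum_jT_j\ge\sqrt{p\mathcal E}$. By (7) and (8),
$$\mathcal E\ge c\sqrt{\mathcal E}\min\{1,\varepsilon/\mathcal E\},$$
so $\mathcal E\ge c\min\{1,\varepsilon^{2/3}\}$.

**Case 3: $\lambda\ge\lambda_c$.** Let $\nu=\lambda-\pi_2$, $a'=\kappa$, $a=\nu\kappa/(1+\nu)\in[1,\kappa)$ and $\sigma=0$. The quadratic terms of $L_\lambda$ cancel, and for any ensemble
$$L_\lambda=(1+\nu)\big(\tfrac12+\|\theta\|^2-\sqrt{2a}\,\theta^T\mu\big).$$
Put $c_0=1/(4\sqrt\kappa)$. A model of norm $c_0$ in the direction of $\theta$ has $R_1\ge R_2$, so
$$\mathrm{OPT}\le(1+\nu)\big(\tfrac12+\|\theta\|^2-\sqrt{2a}\,c_0\|\theta\|\big).$$
It follows that $\theta^T\mu\ge c_0\|\theta\|-\mathcal E$. The learner's MSE is bounded, so $\|\mu\|\le C$ and (8) holds with $\xi=Cr$.

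Choose $r=6\mathcal E/c_0$. Then $\mathbb E\,\theta^T\mu\ge c_0r/6$, and (8) and (9) give $\mathcal E\ge c\min\{1,\varepsilon\sqrt p/\mathcal E\}$. This is the last claim. ∎

## Appendix D: Proof of Lemma 1

Let $T=FU^TUF=I-F^2$, so that $0\preceq T\preceq I$. The pool adds $\gamma DTD$ to the active block of each $M_g$. The choice of $\gamma$ therefore gives $Z(U)\in\mathcal D$. The eigenvalues of $U^TU$ average to one and $x/(1+x)$ is concave, so $\operatorname{tr}T\le r/2$.

For an ensemble, let $u$ and $w$ be the expected squared norms of the active and inactive parts of $\beta$. Then
$$R_1=\tfrac12+u+w+\gamma\langle T,W\rangle,\qquad R_2=au+w+\gamma\langle T,W\rangle,\qquad \operatorname{tr}W-1=\frac qr\Big(\frac{2u}\nu-1\Big).$$
Thus $|R_1-R_2|\ge\frac12|\operatorname{tr}W-1|$. With $t_0=\pi_2+\nu$, we have
$$L_{t_0}=(1+\nu)R_1-\nu R_2=\tfrac{1+\nu}2+w+\gamma\langle T,W\rangle. \tag{10}$$
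Since $L\ge L_{t_0}+(\lambda-t_0)|R_1-R_2|$ and $\lambda-t_0\ge2\gamma$,
$$L\ge\tfrac{1+\nu}2+\gamma\big(\langle T,W\rangle+|\operatorname{tr}W-1|\big).$$

Consider the models supported on the active features with $\|\beta\|^2=\nu/2$. Each has $R_1=R_2$, and $W$ averages to $I/r$ over this sphere. By (10), one of them shows that $\mathrm{OPT}\le\frac{1+\nu}2+\frac\gamma2$. Therefore the learner's output satisfies
$$\langle T,W\rangle+|\operatorname{tr}W-1|\le\tfrac12+\delta .$$
Since $\operatorname{tr}(FWF)=\operatorname{tr}W-\langle T,W\rangle$, this proves (1).

Now attack the pool rows of group 1 and no one else. In place of (10) we get
$$L\ge L_{t_0}\ge\tfrac{1+\nu}2+\gamma\big[(1+\nu)P-\nu(\tfrac12+\delta)\big].$$
Subtracting the bound on $\mathrm{OPT}$ gives (2). ∎

## Appendix E: Proof of Lemma 2

Let
$$\Lambda_0=\frac{1+\tau}{1+k\tau/r}\ge\Lambda .$$
Given $B$, define the quadratic form $\psi(g)=r\,g^TBg-\Lambda_0\operatorname{tr}(B)\|g\|^2$. Let $\mathbb P_0$ be the standard Gaussian law on $\mathbb R^r$. Let $\mathbb P_1$ be the centered Gaussian law with variance $1+\tau$ on a $k$-dimensional subspace containing the range of $B$, and variance one on its orthogonal complement.

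Under $\mathbb P_1$, the form $\psi$ has mean zero, so it is a linear combination of independent centered $\chi_1^2$ variables. Hence $\mathbb E\psi^4\le15(\mathbb E\psi^2)^2$. Unless $\psi\equiv0$, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P_1(\psi\ge0)\ge\frac{(\mathbb E|\psi|)^2}{4\,\mathbb E\psi^2}\ge\frac{(\mathbb E\psi^2)^2}{4\,\mathbb E\psi^4}\ge\frac1{60}.$$
The final bound is trivial if $\psi\equiv0$.

The relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ is $\frac k2(\tau-\log(1+\tau))\le\frac k2\min\{\tau,\tau^2\}$. By data processing, it is at least $\mathbb P_1(\psi\ge0)\log(1/\mathbb P_0(\psi\ge0))-\log2$. Therefore
$$\mathbb P_0(\psi\ge0)\ge\vartheta:=2^{-60}\exp(-30k\min\{\tau,\tau^2\}).$$

So each set $\{u:\psi(u)\ge0\}$ has uniform measure at least $\vartheta$ on the unit sphere. These sets are halfspaces in the variable $uu^T$, so their VC dimension is at most $r^2$. The Haussler–Welzl theorem [18] states that, for a family of VC dimension $v$, some set of $O((v/\vartheta)\log(2/\vartheta))$ points meets every member of measure at least $\vartheta$. Take $\mathcal U$ to be such a set. ∎

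## Appendix F: Proof of Theorem 2

Fix a $k$-learner with finite clean excess, and take $\mathcal U$ and $\Lambda$ from Lemma 2. For each $U$, choose a *color* $\chi(U)\in\mathcal U$ that maximizes $u^TFWFu$, where $W$ comes from $\mathcal A(Z(U))$. By Lemma 2 and (1),
$$r\,\chi^TFWF\chi\ge\Lambda(\tfrac12-\delta). \tag{11}$$

**1) Arbitrarily small energy.** Suppose that $|\mathcal U|\le N$. For a probability vector $m$ on $\mathcal U$, let $U(m)$ have the rows $\sqrt{rm_u}\,u$ for $u\in\mathcal U$, padded with zeros. The matrices $F$ and $Z(U(m))$ are continuous in $m$.

Let $K_u$ be the closure of the set of $m$ with color $u$. The correspondence
$$m\mapsto\operatorname{conv}\{e_u:m\in K_u\}$$
on the simplex has nonempty convex values and a closed graph. By Kakutani's theorem [19], it has a fixed point $m^*$. This means that $m^*\in K_u$ whenever $m^*_u>0$.

Take $Z(U(m^*))$ as the clean dataset. Against the pool row of group 1 indexed by such a $u$, the attacker uses $Z(U(m))$, where $m$ has color $u$ and is close to $m^*$. The energy tends to zero as $m\to m^*$. Since $F$ is continuous and $W$ is bounded by (1), inequality (11) shows that this row has loss at least
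$$\gamma m_u^*\big(\Lambda(\tfrac12-\delta)-o(1)\big).$$
Summing over $u$ and applying (2), we obtain, for every $\eta>0$,
$$\mathcal E(\mathcal A,\eta)\ge\gamma(1+\nu)\Big[\frac{\Lambda-1}2-(\Lambda+1)\delta\Big].$$
Consequently,
$$\delta\le\frac{\Lambda-1}{4(\Lambda+1)}\quad\Longrightarrow\quad\mathcal E(\mathcal A,\eta)\ge\frac{\gamma(\Lambda-1)}4. \tag{12}$$
We always have $\mathcal E(\mathcal A,\eta)\ge\gamma\delta$, so
$$V_k(\eta)\ge\frac{\gamma(\Lambda-1)}{4(\Lambda+1)}. \tag{13}$$

For part 1, let $k\le p$, $r=p+1$ and $\tau=1/k$. Then $|\mathcal U|\le Cp^2\le N$ and $\Lambda>1$, so (13) is a positive bound that does not depend on $\eta$. The converse follows from Proposition 2.

Next let $k\le p/2$ and $n\ge C\max\{p,k^3\}$. Set
$$d=\min\{p,\log n\},\qquad r=\min\{p+1,\,2k+\lceil d\rceil\},\qquad \tau=\frac1{400}\Big(\sqrt{\frac dk}+\frac dk\Big).$$
Then $r\ge\max\{2k,d\}$, $\tau\le r/k$ and $k\min\{\tau,\tau^2\}\le d/200$. Hence
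$$|\mathcal U|\le C(k+\log n)^2n^{0.16}\le N,\qquad \Lambda\ge1+\tau/4 .$$
Inequality (13) gives $V_k(\eta)\ge c\min\{1,\sqrt{d/k}\}$. As $k\le p$, this is the lower bound in part 2.

The same bound proves the first claim of part 3 when $d<k$. When $d\ge k$, we have $\Lambda\ge1+c$, and the claim follows from (12).

**2) Energy $\varepsilon\ge C(p^3/n)^{1/4}$.** Let $r=p+1$ and $\tau=r/k$. Then $\Lambda=(1+r/k)/2\ge3/2$ and $\log|\mathcal U|\le Cp$. Assume that $\delta\le0.01$.

For a word $J\in\mathcal U^N$, let $U(J)$ have the rows $\sqrt{r/N}\,J_j$. Draw the letters of $J$ independently from a distribution $m$ on $\mathcal U$. The law of the color of $J$ is a polynomial function of $m$. By Brouwer's theorem, there is an $m$ for which this law equals $m$. For this $m$, the set $\mathcal J_u$ of words of color $u$ has probability $m_u$.

McDiarmid's inequality [20] states that $\mathbb P(f\le\mathbb Ef-t)\le e^{-2t^2/N}$ when $f$ is 1-Lipschitz in the Hamming distance. Applied to the distance from $\mathcal J_u$, it gives
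$$\mathbb E\operatorname{dist}(J,\mathcal J_u)\le\sqrt{\tfrac N2\log(1/m_u)} .$$
Conditioning on one letter changes this expectation by at most one. So for each position $j$, Jensen's inequality gives
$$\mathbb E\operatorname{dist}(J,\mathcal J_{J_j})\le1+\sum_um_u\sqrt{\tfrac N2\log(1/m_u)}\le1+\sqrt{\tfrac N2\log|\mathcal U|}\le C\sqrt{Np}.$$
By Markov's inequality, there is a word $J$ with the following property. For at least $0.9N$ positions $j$, some word $J'$ of color $J_j$ lies within Hamming distance $C\sqrt{Np}$ of $J$.

Take $Z(U(J))$ as the clean dataset, and attack each such pool row $j$ of group 1 with the corresponding $Z(U(J'))$. Primes denote the quantities belonging to $J'$. We have
$$\|U-U'\|_F\le\zeta:=C(p^3/n)^{1/4}.$$
Apply (5) to the symmetric matrices $\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&U'\\U'^T&0\end{smallmatrix}\right)$, with the 1-Lipschitz functions $x/\sqrt{1+x^2}$ and $1/\sqrt{1+x^2}$. This gives
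$$\|UF-U'F'\|_F\le\sqrt2\,\zeta,\qquad \|F-F'\|_F\le\sqrt2\,\zeta .$$
The first bound shows that the attack has energy at most $C\zeta\sqrt n\le\eta$. The second, with (1) and (11), shows that
$$\sqrt r\,\|W'^{1/2}FJ_j\|\ge\sqrt{0.49\Lambda}-C\sqrt r\,\zeta\ge\sqrt{0.49\Lambda}-0.01,$$
where the last step uses $n\ge Cp^5$.

The attacked row has loss $\gamma(r/N)\|W'^{1/2}FJ_j\|^2$. Summing over these rows gives $P\ge0.42\Lambda$, and hence $P-\frac12\ge0.08\Lambda$. By (2),
$$\mathcal E(\mathcal A,\eta)\ge0.08\gamma\Lambda\ge0.04\gamma\,p/k .$$
This completes part 3.

**3) The upper bound in part 2.** If $k\le C\log n$, output $\beta=0$. Otherwise compute $\mu$ and $S$ from the received data as in Proposition 2, and note that $\operatorname{tr}S\le C$. Since $\eta\le1/k$ and $n\ge p$, an ensemble with these moments has excess at most $C/\sqrt k$.

Let $k'=\lfloor k/2\rfloor$ and $\xi=C\sqrt{(\log n)/k}\le1$. By the Johnson–Lindenstrauss lemma [21], there are vectors $g_1,\dots,g_{k'}$ such that
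$$\Big|\frac1{k'}\sum_l(g_l^Tv)^2-\|v\|^2\Big|\le\xi\|v\|^2$$
for the $n+p$ vectors $v=S^{1/2}\hat x_i$ and $v=S^{1/2}e_j$. Output the uniform distribution on the points $\mu\pm S^{1/2}g_l$.

This ensemble has mean $\mu$. Its covariance $S'$ satisfies $\operatorname{tr}S'\le C$ and $|\hat x_i^T(S'-S)\hat x_i|\le\xi\,\hat x_i^TS\hat x_i$. Since $\|\hat x_i-x_i\|\le\eta\le1$,
$$|x_i^T(S'-S)x_i|\le C(\xi+\eta)(1+x_i^TSx_i).$$
By Proposition 2, the group averages of $x_i^TSx_i$ are bounded under every attack. Thus replacing $S$ by $S'$ increases the excess by at most $C(\xi+\eta)\le C\sqrt{(\log n)/k}$. ∎

## Appendix G: Proof of Theorem 3

If $\varepsilon\sqrt p\log(2pK)>1$, output $\beta=0$. Otherwise let $\alpha=(\varepsilon\sqrt p/\log(2pK))^{1/2}$. The optimal model satisfies $1+\|\beta\|^2\le C_0$ for a constant $C_0\ge2$. Define
$$\mathcal Q=\{Q\succeq0:\ Q_{p+1,p+1}=1,\ \operatorname{tr}Q\le C_0\}.$$
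Every $Q\in\mathcal Q$ determines a mean and a positive semidefinite covariance. It is therefore realized by $p+1$ models, as in Step 3 of Section III-B.

The learner takes the saddle point of
$$\sum_g\big(\pi_g+\lambda\omega_g-\lambda\omega'_g\big)\langle M_g,Q\rangle+\alpha\Big[\operatorname{tr}(Q\log Q)-\sum_g\omega_g\log\omega_g-\sum_g\omega'_g\log\omega'_g\Big],$$
minimized over $Q\in\mathcal Q$ and maximized over probability vectors $\omega,\omega'$. The bracket is $O(\log(2pK))$, so the clean excess is $O(\alpha\log(2pK))$. The entropy terms force $Q\succ0$ and $\omega,\omega'>0$ at the saddle point.

Under attack, $\|\hat M_g-M_g\|\le C\varepsilon$ in spectral norm. Add the variational inequalities for the clean and poisoned saddle points. The bilinear terms cancel except for this perturbation. Use (5) together with the scalar inequality $(\log a-\log b)(a-b)\ge4(\sqrt a-\sqrt b)^2$. With
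$$\Delta^2=\|Q^{1/2}-\hat Q^{1/2}\|_F^2+\|\sqrt\omega-\sqrt{\hat\omega}\|^2+\|\sqrt{\omega'}-\sqrt{\hat\omega'}\|^2$$
and $\|\cdot\|_*$ the nuclear norm, we obtain
$$4\alpha\Delta^2\le C\varepsilon\big(\|Q-\hat Q\|_*+\|\omega-\hat\omega\|_1+\|\omega'-\hat\omega'\|_1\big)\le C\varepsilon\Delta .$$
The last step uses $\|Q-\hat Q\|_*\le2\sqrt{C_0}\,\|Q^{1/2}-\hat Q^{1/2}\|_F$ and its analogue for vectors.

Thus $\sqrt{\ell_i}=\|Q^{1/2}z_i\|$ changes by at most $C\varepsilon\|z_i\|/\alpha$. In each group, $\operatorname{avg}\|z_i\|^2\le\kappa p+1$ and $\operatorname{avg}\ell_i\le C$. So every $R_g$ changes by at most $C\varepsilon\sqrt p/\alpha$, and therefore so does $L$. Adding the clean excess gives the stated bound. ∎
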